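# Attainable wealth distributions and long shots under small transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributions of terminal wealth a solvent investor can produce in a multi-asset Black–Scholes market whose solvency cone corresponds to non-degenerate proportional costs of order $\lambda\to0$. For driftless prices, the attainable laws are described, up to an arbitrarily small slack, by one explicit linear budget constraint. The description is uniform over all laws, and the market enters it through a single number. In particular, for $0\le\log N=o(\lambda^{-2})$, the best chance of multiplying the capital by $N$ before a deadline is $N^{-1}\exp(-(c+o(1))\lambda(\log N)^{3/2}+o(1))$, with an explicit $c$. For arbitrary drift, we obtain the goal-reaching asymptotics when $\lambda\log N\to\infty$. We also compute the exact exponential rate at which the value blows up for cumulative prospect theory investors with power-type preferences and a bounded benchmark, when the utility exponent exceeds the distortion exponent.

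**Keywords:** Markets with transaction costs, Singular stochastic control, Goal reaching, Cumulative prospect theory, Azéma–Yor martingales

**MSC Classification:** 60F10, 60G44, 91G10, 93E20

## 1 Introduction

Many portfolio criteria depend only on the law of terminal wealth. Examples are goal reaching [1], Yaari's dual theory [2] and cumulative prospect theory (CPT) with a fixed benchmark [3, 4]. In a complete frictionless market they are tractable because one budget constraint describes the attainable laws [5, 6]. If prices are martingales, unit capital buys any law on $\mathbb R_+$ with mean at most one. Every long shot is then available at fair odds, and an investor who overweights small probabilities may have infinite value.

Under proportional transaction costs, the classical theory concerns concave utilities [7, 8], as do the multi-asset small-cost expansions of [9]. Existence of optimal randomized strategies for behavioral criteria in Kabanov's conic model [10] is studied in [11, 12]. Sidorenko [12] works with the set of attainable laws but does not compute it. Its tails are controlled by hypotheses instead: uniform integrability for expected utility, an integrable majorant for Yaari's criterion, and a bounded utility of gains for CPT.

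The closest quantitative results treat one stock. Qian and Yang [13] characterize non-concave problems of sublinear growth, including goal reaching, by an HJB equation, which they solve numerically. Guasoni and Mayerhofer [14] show that costs make the maximization of long-run expected return well posed, and find its rate of divergence. The fluctuation estimates of [15] bound solvent wealth pathwise, without sharp constants. Large deviations of the upside chance without friction are surveyed in [16].

In this paper we determine what replaces the frictionless budget constraint when costs are small. For driftless prices, a payoff $z$ must be charged $z\,e^{R(\log z)}$ instead of $z$, where $R$ is an explicit Legendre transform. This holds for any number of assets and for cones of any non-degenerate limiting shape. The law may depend on $\lambda$ arbitrarily, so the result covers payoffs for which friction changes the odds by an unbounded factor. These payoffs govern the value for investors who overweight long shots. We know of no earlier result of this kind, even for one stock.

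The upper bound uses a Lyapunov function of the liquidation and purchase values of the portfolio. The matching strategy adds to a position at each new maximum of its price and liquidates at a trailing stop. Its analysis borrows the Azéma–Yor martingales [17] and the drawdown martingale of Taylor and Kennedy [18, 19]. We do not use the existence theorems of [11, 12].

Section 2 describes the model and states the budget constraint. Section 3 treats three goal functionals. The main proofs are in Section 4, and the Appendix contains two calculus lemmas.

## 2 General setting

Fix $d\ge2$ and $T>0$. Let $Y$ be a standard Brownian motion in $\mathbb R^{d-1}$ and $\xi$ an independent uniform variable. Let $\mathbb F$ be the completed filtration of $Y$, and let $\mathbb G$ be its initial enlargement by $\xi$. The prices satisfy $S_0=\mathbf 1$, $S^1\equiv1$ and
$$
dS^i_t=S^i_t(\mu^i\,dt+\sigma^i\,dY_t),\qquad i=2,\dots,d,
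$$
with constant coefficients. The matrix $\sigma$ with rows $\sigma^i$ is invertible. For $v\in\mathbb R^d$ we write $\bar v=(v^2,\dots,v^d)$. Juxtaposition denotes the scalar product, and $\odot$ the componentwise product.

Given compact convex sets $D_\lambda\subset\mathbb R^{d-1}$, the solvency cone is
$$
K=K_\lambda:=\{v:\ \mathbf 1v+\lambda z\bar v\ge0\ \text{ for all } z\in D_\lambda\}.
$$
The following assumption is in force throughout.

**Assumption 1.** As $\lambda\to0$, the sets $D_\lambda$ converge in the Hausdorff metric to a compact convex set $D$ with $0\in\operatorname{int}D$.

For small $\lambda$, the cone $K$ is proper, contains $\mathbb R^d_+$, and has $\mathbf 1$ in the interior of its dual $K^*$. Let $h_\lambda$ and $h$ be the support functions of $D_\lambda$ and $D$. The liquidation function is
$$
\ell(v):=\sup\{c:\ v-ce_1\in K\}=\mathbf 1v-\lambda h_\lambda(-\bar v).
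$$

**Definition 2.** A strategy is a $\mathbb G$-adapted càdlàg process $B$ of finite variation, with $B_{0-}=0$, whose increments, including $B_0$, lie in $-K$. It is admissible if
$$
V_t:=S_t\odot\Big(e_1+\int_{[0,t]}(1/S_s)\odot dB_s\Big)\in K,\qquad t\le T.
$$
We denote the admissible strategies by $\mathcal A$ and put $L=L^B:=\ell(V_T)$. A law on $\mathbb R_+$ is attainable if it is the law of $L^B$ for some $B\in\mathcal A$.

The relevant market parameter is the largest ratio of volatility to round-trip cost:
$$
\kappa:=\max_{\pi\ne0}\frac{|\sigma^\top\pi|}{h(\pi)+h(-\pi)},\qquad \tau:=\frac{\kappa^2T}{\lambda^2}.
$$
For one stock with relative bid–ask spread $\lambda$, the number $\kappa$ is its volatility. If exchanges between assets $i$ and $j$ are charged at rates $\lambda c_{ij}=\lambda c_{ji}>0$, then $D=\{z:|z^i-z^j|\le c_{ij}\}$ with $z^1:=0$. Maximizing over the vertices of the polar set gives $\kappa=\max_{i\neq j}|\sigma^i-\sigma^j|/(2c_{ij})$, where $\sigma^1:=0$.

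For $p\ge1$ and $a\in\mathbb R$, define
$$
\psi(p):=\int_1^p\sqrt{1-1/t}\,dt=\sqrt{p(p-1)}-\operatorname{arcosh}\sqrt p,
$$
$$
R(a)=R_\tau(a):=\sup_{p\ge1}\Big\{(p-1)a-\frac\tau2\psi(p)^2\Big\}.
$$
Then $R(a)=0$ for $a\le0$, and we set $R(-\infty):=0$. By Lemma 9,
$$
R(a)\sim\sqrt{\tfrac23}\,\frac{a^{3/2}}{\sqrt\tau}\quad(a/\tau\downarrow0),\qquad R(a)\sim\frac{a^2}{2\tau}\quad(a/\tau\to\infty).\tag{1}
$$

Our main result is the following budget constraint.

**Theorem 3.** *Let $\mu=0$ and $\varepsilon\in(0,1)$. There is $\lambda_0>0$ such that, for all $\lambda<\lambda_0$ and all probability measures $\nu$ on $\mathbb R_+$:*

*(i) if $\nu$ is attainable, then*
$$
\int z\,e^{(1-\varepsilon)R(\log z)}\,\nu(dz)\le1+\varepsilon;
$$

*(ii) $\nu$ is attainable whenever*
$$
\int z\,e^{(1+\varepsilon)R(\log z)}\,\nu(dz)\le1-\varepsilon .
$$

Thus the market sells payoffs at asymptotically fair odds as long as $\log z=o(\lambda^{-2/3})$, and friction becomes visible at the scale $\log z\asymp\lambda^{-2/3}$.

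The theorem rests on two estimates, proved in Section 4. Unless stated otherwise, limits refer to $\lambda\to0$.

**Lemma 4.** *Let $\mu=0$.*

*(i) Uniformly in $p\ge1$,*
$$
\log\sup_{B\in\mathcal A}\mathbf E L^p\le\frac\tau2\psi(p)^2+o\big(1+\tau\psi(p)^2\big).
$$

*(ii) For fixed $c_1,\dots,c_k>0$,*
$$
\limsup_{\lambda\to0}\ \sup_{B\in\mathcal A}\mathbf E\max_{i\le k}\Big(L^{1+c_i\tau^{-1/3}}e^{-2c_i^3/9}\Big)\le1 .
$$

**Lemma 5.** *Let $\mu=0$ and $\varepsilon>0$. For all small $\lambda$ there are $\mathbb F$-adapted strategies $B^a\in\mathcal A$, depending measurably on $a\ge0$, such that*
$$
\log P\big(L^{B^a}\ge e^a\big)\ge-a-(1+\varepsilon)R(a)-\varepsilon\qquad\text{for all }a\ge0 .
$$

## 3 Behavioral portfolio problems

**Example 1 (Goal Reaching).** For $a\ge0$, put
$$
P_\lambda(a):=\sup_{B\in\mathcal A}P(L^B\ge e^a).
$$
Without costs or drift, this probability equals $e^{-a}$.

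**Theorem 6.** *If $\mu=0$, then, uniformly in $a\ge0$,*
$$
\log P_\lambda(a)=-a-R(a)+o\big(1+R(a)\big).\tag{2}
$$
*For arbitrary $\mu$, relation (2) holds as $\lambda\to0$ and $\lambda a\to\infty$.*

*Proof.* Let $\mu=0$, and let $p$ attain the supremum defining $R(a)$. Lemma 9 gives $\tau\psi(p)^2\le2R(a)$. Hence, by Lemma 4(i), uniformly in $B$ and $a\ge0$,
$$
\mathbf E[L;\ L\ge e^a]\le e^{-(p-1)a}\,\mathbf EL^p\le e^{-R(a)+o(1+R(a))}.\tag{3}
$$
This is the upper bound. The lower bound is Lemma 5.

For general $\mu$, put $\theta=\sigma^{-1}\mu$, $c=|\theta|\sqrt{T/2}$ and $Q=e^{-\theta Y_T-c^2}P$. Under $Q$ we have the driftless model with the same set $\mathcal A$. For any event $A$ and $r>1$, Hölder's inequality gives
$$
P(A)\le Q(A)^{1/r}e^{c^2/(r-1)},
$$
and likewise with $P$ and $Q$ interchanged. Optimizing in $r$ yields
$$
\Big|\sqrt{-\log P(A)}-\sqrt{-\log Q(A)}\Big|\le c .
$$
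The drift therefore changes $\log P_\lambda(a)$ by $O(1+\sqrt{a+R(a)})$. Since $R(a)\ge\sqrt{2/3}\,a^{3/2}\tau^{-1/2}$ by Lemma 9, this is $o(R(a))$ when $\lambda a\to\infty$. ∎

Relations (1) and (2) give the formula in the abstract, with $c=\sqrt{2/3}/(\kappa\sqrt T)$. For $\mu\ne0$, we make no claim in the range $a=O(1/\lambda)$.

**Example 2 (Yaari's Dual Theory).** A distortion is a continuous nondecreasing map $w$ of $[0,1]$ with $w(0)=0$ and $w(1)=1$. Consider
$$
\sup_{B\in\mathcal A}\int_0^\infty w\big(P(L^B>z)\big)\,dz.\tag{4}
$$
Assumption 18 of [12] asks for a common integrable majorant of the integrands. Theorem 6 decides this question for Prelec's distortions [20].

**Theorem 7.** *Let $\mu$ be arbitrary and $\lambda$ sufficiently small. Let $w(t)=\exp(-|\log t|^\delta)$ with $\delta>0$. If $\delta>1/2$, a common integrable majorant exists. If $\delta\le1/2$, the value (4) is infinite.*

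*Proof.* Fix a small $\lambda$ with $\tau>1$. By (1) and (2), for all large $a$,
$$
a^2/(5\tau)\le-\log P_\lambda(a)\le a^2/\tau .
$$
If $\delta>1/2$, then $\int_0^\infty e^aw(P_\lambda(a))\,da<\infty$, which provides the majorant. If $\delta\le1/2$, the lower bound $e^aw(P_\lambda(a)/2)$ for (4) tends to infinity with $a$. ∎

**Example 3 (Cumulative Prospect Theory).** Let $w_\pm$ be distortions, and let $u_\pm:\mathbb R_+\to\mathbb R_+$ be continuous and increasing with $u_\pm(0)=0$. Let $W$ be an $\mathcal F_T$-measurable cash benchmark with values in a fixed interval $[0,M]$. Put
$$
\mathcal I_\pm(B):=\int_0^\infty w_\pm\Big(P\big(u_\pm((L^B-W)^\pm)>s\big)\Big)\,ds,
\qquad J_\lambda:=\sup_{B\in\mathcal A}\big(\mathcal I_+(B)-\mathcal I_-(B)\big).
$$

**Theorem 8.** *Let $\mu$ be arbitrary. Suppose that $u_+(z)=z^{\alpha+o(1)}$ as $z\to\infty$ and $w_+(t)=t^{\gamma+o(1)}$ as $t\to0$, where $\alpha>\gamma>0$. Then $J_\lambda$ is finite for small $\lambda$, and*
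$$
\lim_{\lambda\to0}\lambda^2\log J_\lambda=\frac{\gamma\kappa^2T}{2}\,\psi\Big(\frac\alpha\gamma\Big)^2 .
$$

*Proof.* We have $0\le\mathcal I_-\le u_-(M)$. Take $\alpha'>\alpha$, $\gamma'\in(0,\gamma)$ and $p>\alpha'/\gamma'$. Then $w_+(t)\le Ct^{\gamma'}$, and $u_+(z)\le z^{\alpha'}$ for large $z$. For $r>1$ and $Q$ as above, the Markov and Hölder inequalities give
$$
\mathcal I_+(B)\le C+C(\mathbf EL^p)^{\gamma'}\le C+C_r(\mathbf E_QL^{rp})^{\gamma'/r}.
$$
Apply Lemma 4(i), and then let $r\downarrow1$, $\gamma'\uparrow\gamma$, $\alpha'\downarrow\alpha$ and $p\downarrow\alpha/\gamma$. This proves finiteness and the upper bound.

For the lower bound, put $p=\alpha/\gamma$ and $a=\tau\psi(p)\psi'(p)$. Then
$$
J_\lambda\ge u_+(e^a-M)\,w_+\big(P_\lambda(a)/2\big)-u_-(M).
$$
By Theorem 6 and Lemma 9, the logarithm of the first term equals
$$
\alpha a-\gamma\big(a+R(a)\big)+o(\tau)=\gamma\tau\psi(p)^2/2+o(\tau).\qquad∎
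$$

The theorem includes Yaari's criterion with $w(t)=t^\gamma$, $\gamma<1$, and expected utility $z^\alpha$ with $\alpha>1$. For the parameters $\alpha=0.88$ and $\gamma=0.61$ of [3], the limit is about $0.0093\,\kappa^2T$.

## 4 Proofs

In this section $\mu=0$. Constants $C$ may depend on the model and on parameters fixed before letting $\lambda\to0$, such as $\varepsilon$. They do not depend on $\lambda$, $a$, $p$ or the strategy.

### 4.1 Proof of Lemma 4

Fix $\varepsilon\in(0,1)$.

*Step 1: smoothing the cone.* Put $D_0=\{0\}\times(1+\varepsilon)^{-1/3}D$. Choose a compact convex set $\tilde D\subset\mathbb R^d$ such that
$$
D_0\subset\operatorname{int}\tilde D,\qquad \{\bar z-z^1\mathbf 1:\ z\in\tilde D\}\subset\operatorname{int}D,
$$
and whose support function $\tilde h$ is $C^2$ off the origin. For instance, take a polytope close to $D_0$ and containing it in its interior. If $z_j$ are its vertices, let $\tilde h(v)=\big(\sum_j((z_jv)^+)^k\big)^{1/k}$ with $k$ large.

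Dividing $\mathbf 1+\lambda z$ by its first coordinate shows that $\mathbf 1+\lambda\tilde D\subset\operatorname{int}K^*$ for small $\lambda$. Define
$$
l(v):=\mathbf 1v-\lambda\tilde h(-v),\qquad n(v):=\lambda\big(\tilde h(v)+\tilde h(-v)\big).
$$
Both functions are positive on $K\setminus\{0\}$. The functions $l$ and $l+n$ are smoothed liquidation and purchase values. Their gradients lie in $\mathbf 1+\lambda\tilde D\subset K^*$.

Write
$$
\mathsf Df:=\sum_{i\ge2}v^i\partial_if\,\sigma^i,\qquad
\mathcal Lf:=\frac12\sum_{i,j\ge2}(\sigma^i\sigma^j)v^iv^j\partial_{ij}f .
$$
By homogeneity, $|\nabla\tilde h|\le C$ and $|\nabla^2\tilde h(v)|\le C/|v|$. In particular $|\mathsf Dl-\sigma^\top\bar v|\le C\lambda|\bar v|$. Moreover, $\tilde D\supset D_0$ gives $\lambda|\sigma^\top\bar v|\le(1+\varepsilon)^{1/3}\kappa n$. Since $\sigma$ is invertible, for small $\lambda$ we obtain
$$
\lambda^2|\mathsf Dl|^2\le(1+\varepsilon)\kappa^2n^2,\qquad
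|\mathsf Dn|+|\mathcal Ll|+|\mathcal Ln|\le C\lambda|\mathsf Dl|.\tag{5}
$$

*Step 2: a pathwise inequality.* Let $p\ge1+\lambda$. Take $F$ from Lemma 10 and put $G(v)=F(l(v),n(v))$. Then
$$
\nabla G=(F_l-F_n)\nabla l+F_n\nabla(l+n)\in K^*.
$$
Thus $G$ is nondecreasing for the order generated by $K$ on the convex set $K\setminus\{0\}$, and trading cannot increase it. By (5) and (12),
$$
\begin{aligned}
\mathcal LG&=F_l\,\mathcal Ll+F_n\,\mathcal Ln+\tfrac12F_{ll}|\mathsf Dl|^2+F_{ln}\,\mathsf Dl\,\mathsf Dn+\tfrac12F_{nn}|\mathsf Dn|^2\\
&\le(1+\varepsilon)\frac{\kappa^2\psi(p)^2}{2\lambda^2}\,G+C(\lambda+p-1)F_l|\mathsf Dl| .
\end{aligned}\tag{6}
$$

Put $\beta=\mathsf Dl/l$ and $\beta^p=\mathsf DG/G$, and note that $\beta$ does not depend on $p$. We have
$$
|\mathsf DG-F_l\,\mathsf Dl|\le C\lambda F_l|\mathsf Dl|,\qquad 1\le lF_l/F\le p,\qquad p\lambda\le2(p-1).
$$
It follows that
$$
|\beta|\le F_l|\mathsf Dl|/G\le2|\beta^p|,\qquad |\beta^p-\beta|\le C(p-1)|\beta|.\tag{7}
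$$
For fixed $\lambda$ and $p$, both $\beta$ and $\beta^p$ are bounded, being continuous and homogeneous of degree zero on $K\setminus\{0\}$. We set them to zero at the origin and evaluate them at $V_{t-}$. For a bounded predictable process $\varphi$, write
$$
\mathcal E(\varphi):=\exp\Big(\int_0^T\varphi\,dY-\frac12\int_0^T|\varphi|^2dt\Big).
$$

The process $\mathbf 1V$ is a nonnegative supermartingale. On $\{L>0\}$ it is therefore a.s. bounded away from zero, and Itô's formula applies to $\log G(V)$ after localization. On this event we also have $G(V_T)\ge G(Le_1)=L^pG(e_1)$. Using (6) and (7), we get
$$
L^p\le e^{(1+\varepsilon)\tau\psi(p)^2/2}\,\mathcal E(\beta^p)\exp\Big(C(p-1)\int_0^T|\beta^p|\,dt\Big).\tag{8}
$$
On $\{L=0\}$ this inequality is trivial.

*Step 3: absorbing the error.* Given $q\ge1+\lambda$, put $p=1+(1+\varepsilon)(q-1)$ and $r=q/p$. Then $r\ge1/2$ and $1-r=\varepsilon(q-1)/p$. We raise (8) to the power $r$ and use
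$$
\mathcal E(\beta^p)^r=\mathcal E(r\beta^p)\exp\Big(-\frac{r(1-r)}2\int_0^T|\beta^p|^2dt\Big).
$$
Half of the last exponent absorbs the error term, because for $x\ge0$
$$
C(p-1)x-\frac{1-r}4x^2\le\frac{C^2(p-1)^2}{1-r}\le\frac{8C^2}{\varepsilon}\,q(q-1).
$$
By Lemma 9(a), $\psi(p)^2\le(1+\varepsilon)^3\psi(q)^2$. Together with (7), this gives
$$
L^q\le e^{(1+\varepsilon)^4\tau\psi(q)^2/2+Cq(q-1)}\,\mathcal E(r\beta^p)\exp\Big(-\frac{1-r}{32}\int_0^T|\beta|^2dt\Big).\tag{9}
$$

Take expectations and apply Lemma 9(e). As $\varepsilon$ is arbitrary, assertion (i) follows for exponents at least $1+\lambda$. At $q=1+\lambda$, inequality (9) gives $\log\mathbf EL^q\le C\lambda$. Jensen's inequality extends this bound to $1\le q\le1+\lambda$.

*Step 4: the maximum.* Put $s=\tau^{-1/3}$ and apply (9) with $q_i=1+c_is$. Denote the corresponding parameters by $p_i,r_i$. We have $\tau\psi(q_i)^2/2\to2c_i^3/9$ and $(1-r_i)/32\ge s/C$. By (7), the processes $\Delta_i=r_i\beta^{p_i}-\beta$ satisfy $|\Delta_i|\le Cs|\beta|$.

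Let $\tilde P=\mathcal E(\beta)P$, and let $\tilde{\mathcal E}$ denote exponentials driven by the $\tilde P$-Brownian motion $Y-\int\beta\,dt$. The product of the last two factors in (9) is at most $\mathcal E(\beta)U_i$, where
$$
U_i:=\tilde{\mathcal E}(\Delta_i)\exp\Big(-\frac sC\int_0^T|\beta|^2dt\Big).
$$
Fix $j\ge1$. For small $\lambda$ we have $(j-1)|\Delta_i|^2/2\le s|\beta|^2/C$, and hence $U_i^j\le\tilde{\mathcal E}(j\Delta_i)$. Therefore
$$
\tilde{\mathbf E}\max_iU_i\le\Big(\sum_i\tilde{\mathbf E}U_i^j\Big)^{1/j}\le k^{1/j}.
$$
Letting $\lambda\to0$, then $j\to\infty$ and $\varepsilon\to0$, proves (ii). ∎

### 4.2 Proof of Lemma 5

Fix $\varepsilon\in(0,1)$, and put $\lambda_1=(1+\varepsilon)\lambda$ and $\tau_1=(1+\varepsilon)^{-4}\tau$. All estimates below are uniform in $a\ge0$.

*Step 1: the traded basket.* Choose $\pi_0$ with $h(\pi_0)+h(-\pi_0)=1$ and $|\sigma^\top\pi_0|=\kappa$. Let $\eta>0$ be small, depending only on $\varepsilon$ and the model. Define reset times by $T_0=0$ and
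$$
T_{k+1}=\inf\{t>T_k:\ \max_i|S^i_t/S^i_{T_k}-1|=\eta\}.
$$
On $[T_k,T_{k+1})$ put $\pi_t=\pi_0\odot\bar S_t/\bar S_{T_k}$, so that $|\pi_t-\pi_0|\le\eta|\pi_0|$. Set
$$
X_t:=\lambda_1^{-1}\int_0^t(\sigma^\top\pi_s)\,dY_s,\qquad X^*_t:=\max_{s\le t}X_s .
$$
For small $\eta$,
$$
(1+\varepsilon)\tau_1/T\le d\langle X\rangle_t/dt\le\tau/T.\tag{10}
$$

*Step 2: the strategy.* Let $p_1$ solve $a=\tau_1\psi(p_1)\psi'(p_1)$, and put $p=\max(p_1,1+\lambda^{3/4})$. Write $\psi=\psi(p)$ and $\psi'=\psi'(p)$, and take $b$ from Lemma 10. Then
$$
a\le\tau_1\psi\psi',\qquad 1+b\le3\lambda^{-3/4},\qquad 1/b\le p-1 .
$$
Define
$$
H_t:=\frac{e^{X_t^*/(1+b)}}{1+b},\qquad y_t:=b-X^*_t+X_t,\qquad m:=(1+b)\big(a+\log(1+1/b)\big).
$$
Note that $bH_t=e^a$ when $X^*_t=m$. Since $X^*$ increases only when $y=b$, integration by parts gives the Azéma–Yor identity
$$
1+\int_0^tH\,dX=H_t(1+y_t).
$$

Let $\zeta=T\wedge\inf\{t:\ y_t=0\text{ or }X_t^*=m\}$. Let $\zeta'$ be the first $T_k$, $k\ge1$, with $X^*_{T_k}-X^*_{T_{k-1}}<1+b$, and put $\zeta'=\infty$ if there is none.

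The strategy $B^a$ holds the risky position $\bar V_t=H_t\pi_t/\lambda_1$ until $\zeta\wedge\zeta'$ and then liquidates. Each trade is financed by
$$
dB^1=-\mathbf 1\,d\bar B-\lambda h_\lambda(d\bar B),
$$
where the last term is the fee. Thus the increments of $B^a$ lie in $-K$. The construction is measurable in $a$.

For $t\le\zeta\wedge\zeta'$, the trading gain is $\int_0^tH\,dX$. The fees for all purchases, including the initial one, and for liquidation at time $t$ total at most
$$
\frac{\lambda}{\lambda_1}\big(h_\lambda(\pi_0)+h_\lambda(-\pi_0)+O(\eta)\big)H_t .
$$
A reset at $T_k$ costs $O(\eta)H_{T_k}$. Before $\zeta'$ we have $H_{T_k}\ge eH_{T_{k-1}}$, so all resets together cost $O(\eta)H_t$. For small $\eta$ and $\lambda$, the total fee is therefore at most $H_t$, and
$$
\ell(V_t)\ge H_ty_t\ge0 .
$$
Hence $B^a\in\mathcal A$, and $L^{B^a}\ge e^a$ on the event $A:=\{X^*_\zeta=m,\ \zeta<\zeta'\}$.

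*Step 3: a change of measure.* Since $\psi\coth(\psi b)=p/(1+b)$, Itô's formula shows that
$$
Z_t:=\exp\Big(\frac{pX_t^*}{1+b}-\frac{\psi^2}2\langle X\rangle_t\Big)\frac{\sinh(\psi y_t)}{\sinh(\psi b)},
$$
stopped at $\zeta$, is a bounded martingale. Put $\hat P=Z_\zeta P$. Under $\hat P$ we have $y>0$ on $[0,\zeta]$.

Let $\vartheta_t=\psi\coth(\psi y_t)\mathbf 1_{\{t\le\zeta\}}$. By Girsanov's theorem for absolutely continuous measures, $\hat Y=Y-\int\vartheta\,d\langle X,Y\rangle$ is a $\hat P$-Brownian motion. Consequently $\hat X=X-\int\vartheta\,d\langle X\rangle$ is a $\hat P$-martingale with bracket $\langle X\rangle$.

Define $f$ on $[0,b]$ by $f(0)=0$ and
$$
f'(y)=\frac{2(p-1)}{\sinh^2(\psi y)}\int_0^y\sinh^2(\psi z)\,dz .
$$
Direct computation gives $\frac12f''+\psi\coth(\psi y)f'=p-1$ and $f'(b)=1$. The ratio $\sinh(\psi(y-z))/\sinh(\psi y)$ increases with $y$, so $f'$ is increasing and $0\le f'\le1$. By Itô's formula, for $t\le\zeta$,
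$$
X_t^*-(p-1)\langle X\rangle_t=f(b)-f(y_t)+\int_0^tf'(y_s)\,d\hat X_s .
$$
Doob's inequality and (10) now give
$$
\hat{\mathbf E}\sup_{t\le\zeta}\Big|\langle X\rangle_t-\frac{X^*_t}{p-1}\Big|\le\frac{b+2\sqrt\tau}{p-1}\le C\lambda^{-7/4}=o(\tau).\tag{11}
$$

*Step 4: $\hat P(A)\to1$.* By Lemma 10(a),
$$
0\le\frac m{p-1}-\frac a{\psi\psi'}\le\frac{1+1/b}{p-1}\le\frac p{p-1}=o(\tau).
$$
Thus (11) gives $\langle X\rangle_\zeta\le\tau_1+o(\tau)$ in $\hat P$-probability. On the other hand, $\langle X\rangle_T\ge(1+\varepsilon)\tau_1$. With probability tending to one we therefore have $\zeta<T$, and hence $X^*_\zeta=m$. If $p=p_1$, it also follows that $\langle X\rangle_\zeta/\tau_1\to1$ in $\hat P$-probability.

It remains to exclude $\zeta'\le\zeta$. Consider all pairs $s<t\le\zeta$ with $X^*_t-X^*_s\le1+b$. Since $(1+b)/(p-1)=o(\tau)$, relations (10) and (11) show that the supremum of $t-s$ over these pairs tends to zero in $\hat P$-probability.

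For each such pair, $X_t-X_s\le1+2b$. As $\vartheta\ge0$ and $|d\langle X,Y\rangle|\le C\lambda\,d\langle X\rangle$, we get
$$
|Y_t-Y_s|\le|\hat Y_t-\hat Y_s|+C\lambda\big(1+2b+|\hat X_t-\hat X_s|\big).
$$
The laws of $\hat Y$ and $\lambda\hat X$ are tight in the space of continuous paths, because their brackets have uniformly bounded derivatives. Also $\lambda b\to0$. So the supremum of $|S^i_t/S^i_s-1|$ over these pairs tends to zero in $\hat P$-probability. On $\{\zeta'\le\zeta\}$ it is at least $\eta$ for some $i$. This proves that $\hat P(A)\to1$.

*Completion of the proof.* We have $P(A)=\hat{\mathbf E}[\mathbf 1_A/Z_\zeta]$, and on $A$
$$
\log Z_\zeta\le pa+p(p-1)-\tfrac12\psi^2\langle X\rangle_\zeta .
$$
If $p=p_1$, then Step 4 and Lemma 9(b), (e) give
$$
\log P(A)\ge-a-R_{\tau_1}(a)-o\big(1+R_{\tau_1}(a)\big).
$$
Otherwise $p=1+\lambda^{3/4}$. Then $(p-1)a\le\frac32\tau_1\psi^2=O(\lambda^{1/4})$, and so $\log P(A)\ge-a-o(1)$.

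Finally, $R_{\tau_1}\le(1+\varepsilon)^4R_\tau$ by Lemma 9(c). Starting from a smaller $\varepsilon$ gives the assertion. ∎

### 4.3 Proof of Theorem 3

*(i)* Define $a_j\ge0$ by $R(a_j)=j$. By (3), for small $\lambda$ and all $j\ge1$,
$$
\mathbf E\big[Le^{(1-\varepsilon)R(\log L)};\ a_j\le\log L<a_{j+1}\big]\le e^{(1-\varepsilon)(j+1)-j+\varepsilon(j+1)/2}=e^{1-\varepsilon(j+1)/2}.
$$
Fix $j_0$ such that the sum of these bounds over $j\ge j_0$ is below $\varepsilon/2$.

On $\{\log L<a_{j_0}\}$, Lemma 9(d) bounds $\tau^{-1/3}\log L$ above by a constant $x_0>0$. For $x\ge0$,
$$
\sqrt{2/3}\,x^{3/2}=\sup_{c>0}\,(cx-2c^3/9).
$$
Given $\eta>0$, choose $c_1,\dots,c_k>0$ that realize this supremum within $\eta$ on $[0,x_0]$. By Lemma 9(d), for small $\lambda$ we have on the same event
$$
Le^{R(\log L)}\le e^{2\eta}\max_i\Big(L^{1+c_i\tau^{-1/3}}e^{-2c_i^3/9}\Big)+\eta .
$$
For $L<1$ we used here that $L\le L^q+q-1$ when $q\ge1$. By Lemma 4(ii), the right-hand side has expectation at most $1+\varepsilon/2$ once $\eta$ and $\lambda$ are small. This proves (i).

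*(ii)* The function $\phi(z)=ze^{(1+\varepsilon)R(\log z)}$ is an increasing homeomorphism of $\mathbb R_+$, equal to the identity on $[0,1]$. Put $c=\int\phi\,d\nu\le1-\varepsilon$.

Every law on $\mathbb R$ with mean $c$ is a measurable mixture of laws with mean $c$ supported on at most two points [21, Chapter 14]. Apply this to the image of $\nu$ under $\phi$. It exhibits $\nu$ as a mixture of laws $(1-t)\delta_{z_0}+t\delta_{z_1}$ with
$$
0\le z_0\le c\le z_1,\qquad(1-t)z_0+t\phi(z_1)=c .
$$
Split $\xi$ into two independent uniform variables, and use the first to select $(z_0,z_1,t)$. Cash may be discarded, since $e_1\in K$. If $z_1\le1$, the second variable therefore produces the selected law without risky trading.

If $z_1>1$, put $e^a=(z_1-z_0)/(1-z_0)$, so that $1<e^a\le z_1/\varepsilon$. Then
$$
t=\frac{c-z_0}{\phi(z_1)-z_0}\le(1-\varepsilon)\,e^{-a-(1+\varepsilon)R(\log z_1)}.
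$$
By Lemma 9(c),
$$
\sqrt{R(a)}\le\sqrt{R(\log z_1)}+\sqrt{R(\log(1/\varepsilon))},
$$
and the last term tends to zero. Hence, for small $\lambda$ and all such triples,
$$
\log t\le-a-(1+\varepsilon/2)R(a)-\varepsilon/2 .
$$
Lemma 5, applied with $\varepsilon/2$, gives $t\le P(L^{B^a}\ge e^a)$.

Keep $z_0$ in cash and follow $(1-z_0)B^a$. The liquidation value is always at least $z_0$, and it is at least $z_1$ on $\{L^{B^a}\ge e^a\}$. Use the second uniform variable to thin this event to probability exactly $t$. At time $T$, keep $z_1$ on the thinned event and $z_0$ elsewhere. The resulting strategy is admissible, and its liquidation value has law $\nu$. ∎

## Appendix

### A.1 The functions $\psi$ and $R$

**Lemma 9.**

*(a) For $t\ge0$ and $c\ge1$, we have $\psi(1+ct)\le c^{3/2}\psi(1+t)$ and $\psi(1+t)\le\frac23t^{3/2}$. Moreover, $\psi(p)\le(p-1)\psi'(p)\le\frac32\psi(p)$.*

*(b) For $a\ge0$, the supremum defining $R(a)$ is attained at the unique $p\ge1$ with $a=\tau\psi(p)\psi'(p)$. At this point, $\frac12\tau\psi(p)^2\le R(a)\le\tau\psi(p)^2$.*

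*(c) The function $\sqrt R$ is increasing and subadditive on $\mathbb R_+$. For $c\ge1$, $R_{\tau/c}\le cR_\tau$.*

*(d) Relations (1) hold. For $x\ge0$ we have $R_\tau(x\tau^{1/3})\ge\sqrt{2/3}\,x^{3/2}$, and the difference tends to zero locally uniformly as $\tau\to\infty$.*

*(e) As $\tau\to\infty$, $p(p-1)=o(1+\tau\psi(p)^2)$ uniformly in $p\ge1$.*

*Proof.* The function $\psi'(1+t)=\sqrt{t/(1+t)}$ increases, while $\psi'(1+t)/\sqrt t$ decreases from $1$. Integration gives (a). It also gives $\psi(1+t)\sim\frac23t^{3/2}$ at zero and $\psi(p)\sim p$ at infinity.

The product $\psi\psi'$ increases from $0$ to $\infty$, which identifies the maximizer. There $R(a)=\tau\psi\cdot\big((p-1)\psi'-\psi/2\big)$. This formula and (a) give (b), and the asymptotics of $\psi$ give (1) and the convergence in (d). The inequality in (d) follows from $\psi(1+t)\le\frac23t^{3/2}$.

Next, $aR'(a)=(p-1)a=R(a)+\tau\psi^2/2\le2R(a)$, so $R(a)/a^2$ is nonincreasing. Together with $R_{\tau/c}(a)=R_\tau(ca)/c$, this proves (c).

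Finally, for every $\eta>0$ there is $C_\eta$ with $p(p-1)\le\eta+C_\eta\psi(p)^2$ for all $p\ge1$. This proves (e). ∎

### A.2 The Lyapunov function

For $p>1$, write $\psi=\psi(p)$ and $\psi'=\psi'(p)$, and put $u=\operatorname{arcosh}\sqrt p$ and $b=u/\psi$.

**Lemma 10.**

*(a) We have*
$$
\psi\coth(\psi b)=\frac p{1+b},\qquad 1+b=\frac{p-1}{\psi\psi'}\le\frac{3p}{2(p-1)},\qquad\frac1b\le p-1 .
$$

*(b) There is a positive $C^2$ function $F(l,n)$ on $(0,\infty)^2$, homogeneous of degree $p$, such that*
$$
\begin{gathered}
0\le F_n\le F_l,\qquad F\le lF_l\le pF,\qquad n^2F_{ll}\le\psi^2F,\\
0\le nF_{ln}\le(p-1)F_l,\qquad nF_{nn}\le(p-1)F_l .
\end{gathered}\tag{12}
$$

*Proof.* In terms of $u$,
$$
p-1=\sinh^2u,\qquad\psi=\sinh u\cosh u-u,\qquad\psi'=\tanh u,\qquad(1+b)\psi=\sinh u\cosh u .
$$
These identities, Lemma 9(a) and $\tanh u\le u$ give (a).

For (b), put $F(l,n)=n^pg(l/n)$, where
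$$
g(y)=\begin{cases}\sinh(\psi y),&y\le b,\\[2pt] \sinh u\,\Big(\dfrac{1+y}{1+b}\Big)^p,&y\ge b.\end{cases}
$$
Let $\rho=g'/g$. On the two pieces, $\rho$ equals $\psi\coth(\psi y)$ and $p/(1+y)$, while $g''/g$ equals $\psi^2$ and $p(p-1)/(1+y)^2$. Both pairs agree at $b$. Hence $g\in C^2$ and $0\le g''\le\psi^2g$, which gives $0\le n^2F_{ll}\le\psi^2F$.

The function $y\rho(y)$ increases from $1$ to $p$, so $F\le lF_l\le pF$.

The tangent to the concave function $s\mapsto p\tanh s$ at $s=u$ is $s\mapsto\psi+s$. Therefore $p\le(1+y)\rho(y)$ for $y\le b$, and equality holds for $y\ge b$. With $y=l/n$ we have $F_l=n^{p-1}g\rho$ and $F_n=n^{p-1}g\,(p-y\rho)$. It follows that $0\le F_n\le F_l$.

The ratio $lF_{ll}/F_l=yg''/g'$ is at most $u\tanh u\le p-1$ on the first piece. On the second it equals $(p-1)y/(1+y)$. Thus $0\le lF_{ll}\le(p-1)F_l$. The second line of (12) now follows from Euler's identities
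$$
lF_{ll}+nF_{ln}=(p-1)F_l,\qquad lF_{ln}+nF_{nn}=(p-1)F_n .\qquad∎
$$

## References

[1] S. Browne. Reaching goals by a deadline: digital options and continuous-time active portfolio management. *Adv. Appl. Probab.* 31 (1999), 551–577.

[2] M. E. Yaari. The dual theory of choice under risk. *Econometrica* 55 (1987), 95–115.

[3] A. Tversky, D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. *J. Risk Uncertain.* 5 (1992), 297–323.

[4] H. Jin, X. Y. Zhou. Behavioral portfolio selection in continuous time. *Math. Finance* 18 (2008), 385–426.

[5] P. H. Dybvig. Distributional analysis of portfolio choice. *J. Business* 61 (1988), 369–393.

[6] X. D. He, X. Y. Zhou. Portfolio choice via quantiles. *Math. Finance* 21 (2011), 203–231.

[7] M. H. A. Davis, A. R. Norman. Portfolio selection with transaction costs. *Math. Oper. Res.* 15 (1990), 676–713.

[8] S. E. Shreve, H. M. Soner. Optimal investment and consumption with transaction costs. *Ann. Appl. Probab.* 4 (1994), 609–692.

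[9] D. Possamaï, H. M. Soner, N. Touzi. Homogenization and asymptotics for small transaction costs: the multidimensional case. *Comm. Partial Differential Equations* 40 (2015), 2005–2046.

[10] Yu. Kabanov, M. Safarian. *Markets with Transaction Costs: Mathematical Theory.* Springer, 2009.

[11] H. N. Chau, M. Rásonyi. Behavioural investors in conic market models. arXiv:1903.08156.

[12] A. Sidorenko. Well-posedness of behavioral singular stochastic control problems. arXiv:2505.01876.

[13] S. Qian, C. Yang. Non-concave utility maximization with transaction costs. arXiv:2307.02178.

[14] P. Guasoni, E. Mayerhofer. The limits of leverage. *Math. Finance* 29 (2019), 249–284.

[15] C. Czichowsky, R. Peyre, W. Schachermayer, J. Yang. Shadow prices, fractional Brownian motion, and portfolio optimisation under transaction costs. *Finance Stoch.* 22 (2018), 161–180.

[16] H. Pham. Long time asymptotics for optimal investment. arXiv:1408.6455.

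[17] J. Azéma, M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, Lecture Notes in Math. 721, Springer, 1979, 90–115.

[18] H. M. Taylor. A stopped Brownian motion formula. *Ann. Probab.* 3 (1975), 234–246.

[19] D. P. Kennedy. Some martingales related to cumulative sum tests and single-server queues. *Stochastic Process. Appl.* 4 (1976), 261–269.

[20] D. Prelec. The probability weighting function. *Econometrica* 66 (1998), 497–527.

[21] O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
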